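\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\hth}{\hat\theta}

\title{Online Robust Estimation in Open Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a sequence of estimation tasks whose data comes from an open population. In round $t$ an arbitrary set of $n_t$ providers reports, and the algorithm must publish an estimate before the next round. An adversary controls $k$ identities and decides when they take part. The number $k$ is unknown and may be far larger than every $n_t$. The online model of Kane, Diakonikolas, Xiao and Liu is the case in which every provider reports in every round.

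We show that, without any access to the truth, the lifetime damage of a corrupted identity can be bounded independently of the number of rounds. First, for mean estimation with bounded covariance and a small corrupted fraction in each round, we give a polynomial-time algorithm with $\sum_t n_t\|\mu_t-\mu_t^*\|_2^2=O(k)+\tilde O(M)$, where $M$ is the total number of coordinates. Both terms are necessary, and to our knowledge the bound is new even offline. Second, we give an inefficient black-box reduction for arbitrary tasks with fresh samples, including classification, regression and covariance estimation. Among $N$ identities, each corrupted one costs $O(\log(eN/k))$. This reduction needs no honest majority: it serves all but $O(k)$ honest providers, however many rounds the adversary dominates.
\end{abstract}

\section{Introduction}

\subsection{Motivation and Background}

Averaging $n$ independent reports of a $d$-dimensional quantity gives squared error about $d/n$, but a single false report can ruin the average. Robust statistics~\cite{Hub64} replaces it with estimators that withstand a constant fraction of false reports. Since~\cite{DKK16,LRV16}, such estimators have been computable in high dimensions; see~\cite{DK23}.

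This theory mostly concerns one dataset and one answer. Kane, Diakonikolas, Xiao and Liu~\cite{KDXL24} asked what happens when the same providers serve $T$ mean estimation tasks, each of which must be answered before the next arrives. Solving the tasks separately multiplies the total $\ell_2$ error by $\sqrt T$. By keeping track of which providers deserve trust, they reduced this factor to $\log T$. They posed the extension to other statistical tasks as a challenge.

Their population is \emph{closed}: all providers are present from the start and report in every round. Many systems that need trust are not like this.

\paragraph{Ratings with Fake Accounts}
A platform publishes a score for each new product from the ratings of its buyers. Users join and leave, and two products may have no raters in common. An attacker owns a million accounts. These are a small share of all users, but they far outnumber the raters of any one product. The platform never learns the true quality of a product. A robust score for each product limits the harm of each false rating, but the attacker can reuse its accounts forever. We would like every fake account to be \emph{used up} after doing a bounded amount of harm. The same issue arises in federated learning, where each round involves whichever devices are available.

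\paragraph{Open Populations: Problem Setup}
We begin with mean estimation.

\begin{definition}[Mean Estimation in an Open Population]\label{def:mean}
There are $N$ identities and $T$ rounds. Unknown means $\mu^*_t\in\R^d$ and an unknown schedule of nonempty sets $A^0_t\subseteq[N]$ are fixed. Put $M=Td$ and $m_t=|A_t^0|$. The clean report of $i\in A^0_t$ is $\mu_t^*+\xi_{ti}$. The vectors $\xi^{(i)}=(\xi_{ti})_{t:\,i\in A_t^0}$ are independent across $i$ and have mean zero.

After seeing all clean reports, an adversary picks a set $B$ of at most $k$ identities and decides when they report and what they say. Let $A_t$ be the resulting set of participants in round $t$, and let $n_t=|A_t|$. The adversary is \emph{locally $\eps$-bounded} if $|B\cap(A_t\cup A_t^0)|\le\eps m_t$ for all $t$.

In round $t$ the algorithm sees $A_t$ and the reports $(x_{ti})_{i\in A_t}$, and outputs $\mu_t$. Its \emph{loss} is
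\[
\sum_{t=1}^T n_t\,\|\mu_t-\mu_t^*\|_2^2 .
\]
\end{definition}

Identities with an empty schedule model fake accounts. The noise of one provider may be correlated across rounds. The loss charges each participant the squared error of each round in which it took part. If there is no adversary and every $\xi^{(i)}$ has covariance at most $I$, then sample means have expected loss at most $M$.

For other tasks we assume only that a non-robust learner is available.

\begin{definition}[General Tasks in an Open Population]\label{def:task}
A \emph{task} consists of a public pseudometric space $(\Theta,\rho)$, a public learner $\cL$ mapping finite samples to $\Theta$, a hidden distribution $X$ and a hidden target $\theta^*\in\Theta$. It has \emph{complexity} $d\ge1$ if, for every $m\ge1$,
\[
\E_{x_1,\dots,x_m\sim X}\exp\!\big(m\,\rho(\cL(x_1,\dots,x_m),\theta^*)^2\big)\le e^{d}.
\]
In round $t$ an adversary, knowing the past, chooses a task of complexity $d_t$ and a nonempty set $A_t\subseteq[N]$ of size $n_t$. Each participant then receives a fresh sample from $X_t$. The adversary sees these samples, may corrupt further identities, and replaces the samples of corrupted identities at will. The algorithm sees $A_t$ and the reports, and outputs $\theta_t\in\Theta_t$. The set $B$ of identities ever corrupted has size at most $k$, where $1\le k\le N$.
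\end{definition}

Up to constant factors in $\rho$ and $d$, the condition on $\cL$ is the usual guarantee of error $O(\sqrt{(d+u)/m})$ with probability $1-e^{-u}$. Standard examples are:
\begin{itemize}
\item the empirical measure on a class $\mathcal F$ of VC dimension $d$, with $\rho(P,Q)=\sup_{f\in\mathcal F}|Pf-Qf|$, which controls excess risk in agnostic classification;
\item the sample covariance of a subgaussian vector in $\R^d$, with $\rho$ the operator norm distance truncated at $1$;
\item least squares with standard Gaussian design and noise in $\R^d$, with $\rho$ the Euclidean distance truncated at $1$.
\end{itemize}

\subsection{Our Results}

Our first result says that, in mean estimation, a corrupted identity adds only a constant to the loss, however often it reports.

\begin{theorem}[Efficient Mean Estimation in an Open Population]\label{thm:main}
In Definition~\ref{def:mean}, suppose the adversary is locally $\frac1{500}$-bounded. In each case below there is a deterministic polynomial-time online algorithm, which is not given $k$, $N$ or the schedule, that has the stated loss with probability at least $9/10$.
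\begin{itemize}
\item If every $\xi^{(i)}$ has covariance at most $I$, the loss is $O(k+M\log^2(2M))$.
\item If every $\xi^{(i)}$ is subgaussian and every $m_t\ge\log(2M)$, the loss is $O(k+M)$.
\end{itemize}
\end{theorem}

Treating rounds separately can cost $\Omega(kT)$. The closest previous guarantee~\cite{HR21} is offline and needs every round to have more participants than there are corrupted identities \emph{in the whole system}. Appendix~\ref{app:lower} shows that under bounded covariance, loss $\Omega(k+M)$ is unavoidable even offline, on every schedule in which at least $k$ providers report, all equally often, and rounds have at least logarithmic size.

For a closed population of $n$ providers with $k=\eps n$, Theorem~\ref{thm:main} gives $\|\mu-\mu^*\|_2=O(\sqrt\eps)$ once $n\ge M\log^2(2M)/\eps$. The bound in~\cite{KDXL24} is $O(\sqrt\eps\log T)$.

Our second result covers all tasks and puts no restriction on where the adversary sends its identities. Define the \emph{honest margin} of round $t$ and the \emph{budget} by
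\[
\Delta_t=\big(|A_t\setminus B|-|A_t\cap B|\big)_+,\qquad
\Lambda=\sum_{t=1}^T d_t+k\log\frac{eN}{k}+\log\frac1\tau .
\]

\begin{theorem}[Arbitrary Tasks]\label{thm:tasks}
In Definition~\ref{def:task} there is an (inefficient) deterministic online algorithm, which is not given $k$, such that with probability at least $1-\tau$,
\[
\sum_{t=1}^T\Delta_t\,\rho_t(\theta_t,\theta_t^*)^2=O(\Lambda).
\]
\end{theorem}

The term $\sum_td_t$ is the guarantee of the learners on clean data. Rounds that the adversary dominates get weight zero, and they do not weaken the guarantee for the other rounds.

Corollary~\ref{cor:refine} gives two refinements. When the participants and the corrupted set are fixed in advance, the factor $\log(eN/k)$ can be removed. When the learners are averages, the cost of an identity shrinks with the corrupted fraction. For example, $T$ agnostic classification tasks in a closed population can be solved with total squared excess risk $O(\eps^2\log(1/\eps)+\sum_td_t/n)$, while a single task already forces $\Omega(\eps^2)$.

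Finally, honest providers can be served even in rounds where they are outnumbered.

\begin{theorem}[No Honest Majority]\label{thm:minority}
In Definition~\ref{def:task}, for every integer $\lambda\ge1$ there is an (inefficient) deterministic online algorithm that also produces a set $D\subseteq[N]$ such that, with probability at least $1-\tau$,
\[
\lambda|D|+\sum_{i\notin B\cup D}\ \sum_{t:\,i\in A_t}\rho_t(\theta_t,\theta_t^*)^2=O(\Lambda+\lambda k).
\]
\end{theorem}

If $k$ and $\Lambda$ are known, take $\lambda=\lceil\Lambda/k\rceil$. Then the honest providers, with $O(k)$ exceptions, suffer total loss $O(\Lambda)$. The exceptions are necessary: if $k$ honest providers share all their rounds with $k$ fake accounts that simulate a distant target, no algorithm can tell the two groups apart.

\subsection{Overview of Techniques}

The efficient algorithm never discards a provider. It considers all plausible weight vectors $w$ at once. Its potential is the largest value, over $w$, of the loss against the $w$-weighted means minus a price for the weight that $w$ removes. If this expression is concave in $w$, the minimax theorem lets the algorithm choose its next output as though it knew $w$. It could then output the $w$-weighted mean, so the potential need not grow.

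The work lies in obtaining concavity, since the loss is convex in $w$. Its curvature is governed by the residuals $x_{ti}-\mu_t$, which contain both noise and the algorithm's own past errors. The noise is spectrally bounded, so a strictly convex price absorbs it. The past errors are not spectrally bounded: a long-lived provider can witness an unbounded total error, caused by many generations of fake accounts.

We therefore let each hypothesis split the residuals into a spectrally bounded part $y$ and a remainder $g$. The remainder is charged $g_{ti}^2/\sqrt{w_i\phi_t(w)}$, where $\phi_t$ is a concave function that measures the weight kept in round $t$. Because few participants of a round are corrupted, $\phi_t$ can be strongly curved while staying between $1$ and $2$. The charge then supplies all the missing curvature, yet at the true hypothesis it takes away only a constant fraction of the loss.

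For general tasks we keep exponential weights on all candidate sets $S$ of honest identities. The algorithm gets no feedback, so the candidates test one another. Candidate $S$ is penalized if the learner's output on $S$ differs from its output on $S\cap S'$, where $S'$ is drawn from the current weights. The true candidate pays only sampling error, because the weights are fixed before the data is drawn. If two overlapping candidates disagree, one of them must disagree with their intersection. The penalties thus free enough weight to \emph{reward} every candidate for its distance from our output. No weight can exceed one, and this bounds the total distance to the true candidate.

\subsection{Prior and Related Work}

\paragraph{Online Robust Mean Estimation}
The closed model and the aim of building trust over time are due to~\cite{KDXL24}. Besides its filter, that paper gives estimators with error independent of $T$ when rounds are independent, using exponentially many providers. Its adversary knows future samples, as ours does in Definition~\ref{def:mean}. The adversary of Definition~\ref{def:task} does not, but it may choose the tasks adaptively.

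\paragraph{Robust Estimation with Missing Data}
Hu and Reingold~\cite{HR21} study the offline version of Definition~\ref{def:mean}, with a global bound on corruptions. Assuming $\min_tn_t\ge C(k+\log M)$, they obtain $(\min_tn_t)\|\mu-\mu^*\|_2^2=O(k+M\log M)$ in nearly linear time, and a sharper rate for isotropic subgaussian data. They too must handle estimation error feeding back into the covariance, and they control it using $k\ll\min_tn_t$. Ma et al.~\cite{MVB24} give minimax rates when entries are missing completely at random and the data is also contaminated. If corruptions are limited per coordinate and not tied to identities, the error must grow with the dimension~\cite{LPRT21}.

\paragraph{Reputation Systems and Distributed Learning}
The influence limiter of Resnick and Sami~\cite{RS07} bounds the lifetime damage of fake raters, but it scores them against outcomes that are revealed later. The crowdsourcing algorithm of~\cite{SVC16} also uses trusted ratings. Robust sparse voting~\cite{AGHV24} bounds a voter's effect on each item separately. Byzantine gradient methods that use history~\cite{AAL18,KHJ21} are analyzed for a fixed set of workers and bound the final optimization error. Learning from untrusted batches~\cite{QV18,JO20} concerns repeated samples from one distribution, offline.

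\paragraph{Sources of Our Tools}
Maintaining a worst-case potential by one minimax step per round is familiar from $H^\infty$ filtering~\cite{HSK99} and online learning~\cite{RSS12}. The square-root regularizer comes from bandits~\cite{AB09}. Comparing two candidate sets through their intersection is the resilience argument of~\cite{SCV18}. Section~\ref{sec:tasks} also uses the update rule for specialists~\cite{FSSW97} and the metric median of~\cite{NY83,HS16}. Charging error to the information gained about $B$ was suggested by the analysis of Thompson sampling in~\cite{RV16}.

\subsection{Discussion and Open Problems}

Trust can be built without a fixed population and without feedback. The main gaps left here are computational. Theorem~\ref{thm:main} needs every round to be mostly honest, while Theorems~\ref{thm:tasks} and~\ref{thm:minority} take exponential time.

\begin{question}
Can the guarantees of Theorems~\ref{thm:tasks} and~\ref{thm:minority} be achieved in polynomial time for Gaussian means?
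\end{question}

\begin{question}
Is the factor $\log(eN/k)$ in Theorem~\ref{thm:tasks} necessary when participation and corruption are adaptive?
\end{question}

\section{Preliminaries}

\paragraph{Basic Notation}
We write $\one_S$ for the indicator vector of $S$, $\one$ for the all-ones vector, and $\|\cdot\|_2$ for the Euclidean and operator norms. Vectors indexed by a subset of $[N]$ are extended by zeros. A random vector $\xi$ is \emph{subgaussian} if $\E e^{\langle v,\xi\rangle}\le e^{\|v\|_2^2/2}$ for all $v$; its covariance is then at most $I$.

For mean estimation we may process the $d$ coordinates of a round one at a time, which does not change the loss. In this section and the next we therefore assume $d=1$ and $T=M$.

\paragraph{Stability Condition}
The efficient algorithm uses \emph{allowances} $c_{ti}\ge1$, which are nondecreasing in $t$ and known in round $t$. It works under the following deterministic condition.

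\begin{definition}[Stable Set]\label{def:stable}
For $S\subseteq[N]$, let $y_t^*\in\R^N$ have entries $x_{ti}-\mu_t^*$ for $i\in S\cap A_t$ and zeros elsewhere. The set $S$ is \emph{stable} if for every $t$,
\[
|A_t\setminus S|\le\frac{n_t}{200}
\qquad\text{and}\qquad
\sum_{s\le t}\frac{y_s^*y_s^{*\top}}{n_s}\preceq\diag\big((c_{ti})_{i\in[N]}\big).
\]
\end{definition}

We verify stability with two known bounds.

\begin{fact}[Matrix Chernoff bound~\cite{Tro12}]\label{fact:chernoff}
Let $Z_i$ be independent positive semidefinite $T\times T$ matrices with $\|Z_i\|_2\le1/\ell$ and $\sum_i\E Z_i\preceq I$. Then $\Pr[\|\sum_iZ_i\|_2>8]\le Te^{-8\ell}$.
\end{fact}

\begin{fact}\label{fact:subg}
Let $(\xi_{si})$ be a $T\times N$ array that is subgaussian as a vector. Let $(b_{si})$ be a fixed matrix with entries in $[0,b_*]$ whose rows and columns have norm at most $1$. With probability at least $1-2e^{-u^2}$, the matrix $(b_{si}\xi_{si})$ has operator norm $O(1+b_*(\sqrt{\log T}+u))$.
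\end{fact}

For independent Gaussians, the bound on the expected norm is~\cite[Theorem~3.1]{BvH16}. Fact~\ref{fact:subg} follows from the tail form of Talagrand's comparison inequality~\cite[Section~8.6]{Ver18}, applied to the set of arrays $(b_{si}v_sv'_i)$ with $v,v'$ unit vectors. That set has radius at most $b_*$.

\section{Efficient Mean Estimation in an Open Population}

A natural attempt is to run the filter of~\cite{KDXL24} on the available reports. To see the obstacle, consider honest veterans who report in every round, joined each time by a few new fake accounts that shift the mean slightly. The veterans accumulate a large residual, while no fake account does. So it is the veterans who look like outliers. Our algorithm instead accounts for its own errors explicitly.

\begin{theorem}\label{thm:det}
Algorithm~\ref{alg:mean} runs in polynomial time. For every stable set $S$, its outputs satisfy
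\[
\sum_{t=1}^Tn_t(\mu_t-\mu_t^*)^2\le 5+67\sum_{i\notin S}c_{Ti}+13\sum_{t=1}^T\frac{\langle y_t^*,\one\rangle^2}{n_t}.
\]
\end{theorem}

\subsection{The Algorithm and Its Potential}

Let $\gamma=1/200$. For $w\in[0,1]^N$ define
\[
\psi(w_i)=1-\sqrt{w_i},\qquad
\phi_s(w)=2-\frac1{\gamma n_s}\sum_{i\in A_s}\psi(w_i).
\]
Let $K_t$ be the set of $(w,y_1,\dots,y_t)$, with $w\in[0,1]^N$ and $y_s\in\R^{A_s}$, such that for all $r\le t$,
\begin{equation}\label{eq:K}
\phi_r(w)\ge1
\qquad\text{and}\qquad
\sum_{s\le r}\frac{y_sy_s^\top}{n_s}\preceq\diag\big((c_{ri}w_i)_{i\in[N]}\big).
\end{equation}
This set is compact and convex, and it contains $(\one,0)$. Deleting $y_t$ maps $K_t$ into $K_{t-1}$. Given outputs $\mu_1,\dots,\mu_t$, put $g_{si}=w_i(x_{si}-\mu_s)-y_{si}$ for $i\in A_s$, and
\[
Q_s=\frac1{n_s}\Big(\sum_{i\in A_s}w_i(x_{si}-\mu_s)\Big)^2,\qquad
P_s=\sum_{i\in A_s}\frac{g_{si}^2}{\sqrt{w_i\,\phi_s(w)}}.
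\]
On $K_t$ we have $y_{si}^2\le n_sc_{si}w_i$. Hence each term of $P_s$ extends continuously by $0$ to $w_i=0$. The \emph{potential} is $\Phi_t=\max_{K_t}F_t$, where
\begin{equation}\label{eq:F}
F_t=\sum_{s\le t}\Big(Q_s-\frac12P_s\Big)-16\sum_{i\in[N]}c_{ti}\,\psi(w_i).
\end{equation}
We set $F_0=0$ and $\Phi_0=0$.

\begin{algorithm}[ht]
\caption{Minimax-Mean-Estimation}\label{alg:mean}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots,T$}
\STATE Receive $A_t$, the reports $x_{ti}$ and the allowances $c_{ti}$.
\STATE Let $I_t=[\min_{i\in A_t}x_{ti},\max_{i\in A_t}x_{ti}]$.
\STATE \textbf{Output} a value $\mu_t\in I_t$ that minimizes $\Phi_t$ up to additive error $2^{-t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next lemma is the main step.

\begin{lemma}\label{lem:concave}
For any reports and any $\mu_1,\dots,\mu_t$, the function $F_t$ is concave on $K_t$.
\end{lemma}

\begin{proof}
Mixing with $(\one,0)$ shows that points with all $w_i>0$ are dense in $K_t$. By continuity it suffices to consider a segment of such points. Primes denote derivatives along the segment, and $h=w'$. Fix $s\le t$, let sums over $i$ range over $A_s$, and set
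\[
G_s=\frac1{n_s}\Big(\sum_i\frac{h_ig_{si}}{w_i}\Big)^2,\qquad
Y_s=\frac1{n_s}\Big(\sum_i\frac{h_iy_{si}}{w_i}\Big)^2.
\]
Since $x_{si}-\mu_s=(g_{si}+y_{si})/w_i$,
\begin{equation}\label{eq:Q}
Q_s''=\frac2{n_s}\Big(\sum_ih_i(x_{si}-\mu_s)\Big)^2\le4G_s+4Y_s.
\end{equation}

We first absorb $G_s$. The function $g^2/u$ is jointly convex and nonincreasing in $u>0$, and $\sqrt{w\phi}$ is concave. So $\Gamma(g,w,\phi)=g^2/\sqrt{w\phi}$ is jointly convex for $w,\phi>0$. Along the segment $g_{si}$ and $w_i$ are affine, while
\[
\phi_s''=-\frac1{4\gamma n_s}\sum_i\frac{h_i^2}{w_i^{3/2}}.
\]
By the chain rule, the second derivative of $\Gamma(g_{si},w_i,\phi_s)$ is a nonnegative Hessian term plus $(\partial_\phi\Gamma)\phi_s''$. Therefore
\begin{equation}\label{eq:P}
P_s''\ge\frac1{8\gamma n_s\phi_s^{3/2}}
\Big(\sum_i\frac{g_{si}^2}{w_i^{1/2}}\Big)\Big(\sum_i\frac{h_i^2}{w_i^{3/2}}\Big)
\ge\frac{G_s}{24\gamma}\ge8G_s.
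\end{equation}
The second inequality uses Cauchy--Schwarz and $\phi_s^{3/2}\le2^{3/2}<3$.

To absorb $Y_s$, apply the matrix inequality in~\eqref{eq:K}, with $r=t$, to the vector $(h_i/w_i)_{i\in[N]}$. This gives
\begin{equation}\label{eq:Y}
4\sum_{s\le t}Y_s\le4\sum_{i\in[N]}\frac{c_{ti}h_i^2}{w_i}
\le4\sum_{i\in[N]}\frac{c_{ti}h_i^2}{w_i^{3/2}}
=\Big(16\sum_{i\in[N]}c_{ti}\psi(w_i)\Big)''.
\end{equation}
Together, \eqref{eq:Q}, \eqref{eq:P} and~\eqref{eq:Y} give $F_t''\le0$.
\end{proof}

\begin{lemma}\label{lem:potential}
At each point of $K_t$, the function $F_t$ is convex in $\mu_t$. Algorithm~\ref{alg:mean} ensures $\Phi_t\le\Phi_{t-1}+2^{-t}$.
\end{lemma}

\begin{proof}
Let $W=\sum_{i\in A_t}w_i$. From $1-w_i\le2\psi(w_i)$ and $\phi_t\ge1$ we get $W\ge(1-2\gamma)n_t$. The function $F_t$ is quadratic in $\mu_t$, with leading coefficient
\[
\frac{W^2}{n_t}-\frac1{2\sqrt{\phi_t}}\sum_{i\in A_t}w_i^{3/2}\ge\frac{W^2}{n_t}-\frac W2>0.
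\]
With Lemma~\ref{lem:concave}, $F_t$ is thus continuous and convex--concave on the compact convex set $I_t\times K_t$. The minimax theorem gives
\[
\min_{\mu_t\in I_t}\max_{K_t}F_t=\max_{K_t}\min_{\mu_t\in I_t}F_t.
\]
Given a point of $K_t$, choose $\mu_t=\sum_{i\in A_t}w_ix_{ti}/W\in I_t$. Then $Q_t=0$. Since $P_t\ge0$ and allowances do not decrease, $F_t\le F_{t-1}\le\Phi_{t-1}$ at that point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
By Lemma~\ref{lem:potential}, $\Phi_T\le1$. The point $(\one_S,y^*)$ belongs to $K_T$, because $S$ is stable and each $y_t^*$ is supported on $S$. We evaluate $F_T$ there.

Let $\delta_t=\mu_t^*-\mu_t$. Then $g_{ti}=\delta_t$ for $i\in S\cap A_t$, and $g_{ti}=0$ otherwise. Hence $P_t\le n_t\delta_t^2$. Using $(a+b)^2\ge\frac34a^2-3b^2$ and $|S\cap A_t|\ge0.995n_t$, we also have
\[
Q_t=\frac{\big(|S\cap A_t|\,\delta_t+\langle y_t^*,\one\rangle\big)^2}{n_t}
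\ge0.74\,n_t\delta_t^2-\frac{3\langle y_t^*,\one\rangle^2}{n_t}.
\]
Substituting into~\eqref{eq:F} yields
\[
1\ge0.24\sum_tn_t\delta_t^2-3\sum_t\frac{\langle y_t^*,\one\rangle^2}{n_t}-16\sum_{i\notin S}c_{Ti},
\]
which implies the error bound.

For the running time, an identity that has not yet reported can be fixed at $w_i=1$ and omitted. The set $K_t$ has an efficient separation oracle and contains a ball of inverse polynomial radius around $((1-\gamma)\one,0)$. The diameter of $K_t$, the range of $F_t$ and its derivative in $\mu_t$ are at most exponential in the input length. The gradient of $F_t$ is explicit in the interior of $K_t$. So, for a given $\mu_t$, the ellipsoid method evaluates $\Phi_t$ to accuracy $\eta$ in time polynomial in the input length and $\log(1/\eta)$. As $\Phi_t$ is convex in $\mu_t$, ternary search finds the required output.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

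Let $\ell=\log(200T)$. Put $L=C_1\ell^2$ in the bounded covariance case and $L=1$ in the subgaussian case. Here and below $C_1,C_2$ are large absolute constants. Define the \emph{exposure} and the allowance of identity $i$ by
\[
e_{ti}=\sum_{s\le t:\ i\in A_s}\frac1{n_s},\qquad c_{ti}=4C_2(1+Le_{ti}).
\]
Note that $\sum_ie_{Ti}=T$. In the bounded covariance case, call a round \emph{small} if $n_t<6000\ell$. In the subgaussian case no round is small. We output a median in small rounds and pass the other rounds to Algorithm~\ref{alg:mean}. Exposures count all rounds. Throughout, $0.998m_t\le n_t\le1.002m_t$.

\paragraph{Small Rounds}
At least $n_t/2$ reports are as far from $\mu_t^*$ as the median is, and at least $n_t/3$ of them are clean. So $n_t(\mu_t-\mu_t^*)^2\le3\sum_{i\in A_t^0}\xi_{ti}^2$. The sum of the right side over all rounds with $m_t\le12000\ell$ has expectation $O(T\ell)$. Small rounds therefore contribute $O(T\ell)$ with probability at least $0.99$.

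\paragraph{Clean Data}
Let $e^0_{ti}=\sum_{s\le t:\,i\in A_s^0}1/m_s$ and $\beta_{ti}=1+Le^0_{ti}$. Let $a_{ti}\in\R^T$ have entry $\xi_{si}/\sqrt{m_s}$ at each $s\le t$ with $i\in A_s^0$, and zeros elsewhere. None of these depends on the adversary. The covariance bound gives
\begin{equation}\label{eq:moments}
\E\|a_{ti}\|_2^2\le e_{ti}^0,\qquad \sum_i\E\,a_{ti}a_{ti}^\top\preceq I .
\end{equation}

\begin{lemma}\label{lem:clean}
There is a random set $H\subseteq[N]$ such that, with probability at least $0.95$:
\begin{enumerate}
\item $|H\cap A_t^0|\le m_t/500$ in every round that is not small;
\item $\sum_{i\notin H}a_{ti}a_{ti}^\top/\beta_{ti}\preceq C_2I$ for every $t$;
\item $|H|+\|\sum_{i\notin H}a_{Ti}\|_2^2=O(LT)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Bounded covariance.} Put $i$ in $H$ if $\|a_{ti}\|_2^2>\beta_{ti}/\ell$ for some $t$. These events are independent across $i$. Fix $i$ and group the times by the value of $\lfloor\log_2\beta_{ti}\rfloor$. There are at most $J=1+\log_2(1+LT)$ groups. Since $\|a_{ti}\|_2$ is nondecreasing in $t$, a violation within a group implies $\|a_{ti}\|_2^2>\beta_{ti}/(2\ell)$ at its last time. By Markov's inequality,
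\[
\Pr[i\in H]\le2\ell J\min(1/L,e_{Ti}^0)\le10^{-3}\min(1,Le_{Ti}^0),
\]
where we choose $C_1$ so that $L\ge2000\ell J$. As $\sum_ie^0_{Ti}=T$, we get $\E|H|\le LT$.

A round that is not small has $m_t\ge3000\ell$. By the Chernoff bound, item~1 fails with probability at most $Te^{-\ell}=1/200$. By Fact~\ref{fact:chernoff} and~\eqref{eq:moments}, item~2 with $C_2\ge8$ fails with probability at most $T^2e^{-8\ell}\le1/200$.

The vector $\sum_{i\notin H}a_{Ti}$ is a sum of independent terms, with total variance at most $\sum_ie_{Ti}^0=T$. Since $\E a_{Ti}=0$, for every unit vector $v$ we have
\[
\Big|\E\sum_{i\notin H}\langle v,a_{Ti}\rangle\Big|
=\Big|\E\sum_{i\in H}\langle v,a_{Ti}\rangle\Big|\le\sqrt{\E|H|},
\]
by Cauchy--Schwarz and~\eqref{eq:moments}. Its expected squared norm is thus at most $T+LT$. Markov's inequality gives item~3 with probability at least $0.99$.

\emph{Subgaussian noise.} Take $H=\emptyset$. Item~1 is trivial, and item~3 follows from $\E\|\sum_ia_{Ti}\|_2^2\le T$. For item~2, fix $t$. Let $b_{si}=(m_s\beta_{ti})^{-1/2}$ if $s\le t$ and $i\in A_s^0$, and $b_{si}=0$ otherwise. The rows and columns have norm at most $1$, and $b_*\le1/\sqrt{\log(2T)}$. By independence the whole noise array is subgaussian. Apply Fact~\ref{fact:subg} with $u^2=\ell$ and take a union bound over $t$.
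\end{proof}

\paragraph{Conclusion}
Assume the events above, and let $S=[N]\setminus(B\cup H)$. In each round that is not small, $|A_t\setminus S|\le m_t/250\le n_t/200$.

By item~2, the matrix with columns $a_{ti}/\sqrt{\beta_{ti}}$, $i\in S$, has squared norm at most $C_2$, and so does its transpose. Also $1/n_s\le2/m_s$, and $e^0_{ti}\le2e_{ti}$ for $i\in S$. Hence
\[
\sum_{s\le t}\frac{y_s^*y_s^{*\top}}{n_s}\preceq2C_2\diag\big((\beta_{ti}\one_S(i))_i\big)\preceq\diag\big((c_{ti})_i\big).
\]
Deleting small rounds preserves this inequality. So $S$ is stable for the input of Algorithm~\ref{alg:mean}.

It remains to bound the two sums in Theorem~\ref{thm:det}. The first is at most $4C_2(k+|H|+LT)=O(k+LT)$. The second is at most
\[
2\Big\|\sum_{i\in S}a_{Ti}\Big\|_2^2
\le4\Big\|\sum_{i\notin H}a_{Ti}\Big\|_2^2+4\Big\|\sum_{i\in B\setminus H}a_{Ti}\Big\|_2^2
\le O(LT)+4C_2\sum_{i\in B}\beta_{Ti}=O(k+LT),
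\]
by items~2 and~3. This proves Theorem~\ref{thm:main}.\qed

\begin{remark}
The subgaussian case used only that the whole noise array is subgaussian. It therefore also holds when $\mu_t^*$ depends on earlier outputs, provided the noise terms of each round are independent and subgaussian given the past. This covers gradient aggregation in federated learning with such noise, under any fixed client schedule with $m_t\ge\log(2M)$.
\end{remark}

\section{Arbitrary Tasks Without an Honest Majority}\label{sec:tasks}

We now work in Definition~\ref{def:task}. For $S\subseteq[N]$, let $n_t(S)=|S\cap A_t|$. Let $\hth_t(S)$ be the output of $\cL_t$ on the reports of $S\cap A_t$, or an arbitrary point if that set is empty. A superscript $0$ means that a quantity is computed from the samples before corruption. Define
\[
q_t(S)=n_t(S)\,\rho_t(\hth^0_t(S),\theta_t^*)^2,\qquad
f_t(S,S')=\tfrac14\,n_t(S\cap S')\,\rho_t\big(\hth_t(S),\hth_t(S\cap S')\big)^2 .
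\]
The score $f_t(S,S')$ is observable and depends only on reports from $S$. The triangle inequality gives
\begin{align}
f_t^0(S,S')&\le\tfrac12\big(q_t(S)+q_t(S\cap S')\big),\label{eq:f1}\\
n_t(S\cap S')\,\rho_t\big(\hth_t(S),\hth_t(S')\big)^2&\le8\big(f_t(S,S')+f_t(S',S)\big).\label{eq:f2}
\end{align}

\subsection{Testing Candidates Against Each Other}

Our algorithms keep weights $\pi_t(S)\ge0$, whose total we denote by $|\pi_t|$. They start from a prior with $|\pi_1|\le1$ and $\pi_1([N])>0$. Write
\[
\Lambda(S)=\sum_td_t+\log\frac1{\tau\,\pi_1(S)} .
\]
The default prior is $\pi_1(S)=2^{-j-2}/\binom Nj$, where $j=\min(|S|,N-|S|)$. With $S^*=[N]\setminus B$, it makes both $\Lambda(S^*)$ and $\Lambda(B)$ at most $O(\Lambda)$.

In round $t$ the algorithm fixes a family $\cM_t$ of candidates \emph{before} the samples are drawn. Let $\nu_t$ be the distribution on $\cM_t$ proportional to $\pi_t$. The \emph{penalty} of $S\in\cM_t$ is
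\[
\kappa_t(S)=\log\E_{S'\sim\nu_t}\,e^{f_t(S,S')}\ge0 .
\]
Set $\kappa_t(S)=0$ for $S\notin\cM_t$. Define $\kappa_t^0$ in the same way from $f_t^0$, with the same $\nu_t$. If $S\cap B=\emptyset$, then $\kappa_t(S)=\kappa_t^0(S)$ and $\hth_t(S)=\hth_t^0(S)$.

The first lemma shows that honest candidates pay little.

\begin{lemma}\label{lem:honest}
With probability at least $1-\tau$, every $S$ satisfies $\sum_t(\kappa_t^0(S)+q_t(S))\le2\Lambda(S)$.
\end{lemma}

\begin{proof}
Condition on everything that precedes the samples of round $t$. By Definition~\ref{def:task}, $\E e^{q_t(R)}\le e^{d_t}$ for every fixed set $R$. By~\eqref{eq:f1} and convexity, $\E e^{f^0_t(S,S')}\le e^{d_t}$. As $\nu_t$ is fixed, $\E e^{\kappa_t^0(S)}\le e^{d_t}$, and so $\E e^{(\kappa_t^0(S)+q_t(S))/2}\le e^{d_t}$. Iterating over the rounds gives
\[
\E\sum_S\pi_1(S)\exp\sum_t\Big(\frac{\kappa_t^0(S)+q_t(S)}2-d_t\Big)\le1 .
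\]
Markov's inequality completes the proof.
\end{proof}

The second shows that the surviving candidates can disagree much only if the penalties removed much weight.

\begin{lemma}\label{lem:tilt}
Let $\tilde\nu$ be a probability distribution with $\tilde\nu(S)\le\nu_t(S)e^{-\kappa_t(S)}/Z$ for all $S$. For $0<\alpha\le1$ and independent $S,S'\sim\tilde\nu$,
\[
\E\exp\Big(\frac\alpha2\big(f_t(S,S')+f_t(S',S)\big)\Big)\le Z^{-2\alpha}.
\]
\end{lemma}

\begin{proof}
By convexity, symmetry and Jensen's inequality, the left side is at most $\E e^{\alpha f_t(S,S')}\le(\E e^{f_t(S,S')})^\alpha$. Since $\kappa_t(S')\ge0$,
\[
\E e^{f_t(S,S')}\le Z^{-2}\,\E_{S\sim\nu_t}\Big[e^{-\kappa_t(S)}\,\E_{S'\sim\nu_t}e^{f_t(S,S')}\Big]=Z^{-2}.\qedhere
\]
\end{proof}

\subsection{Rounds with an Honest Margin}

Let $\Delta_t(S)=(2n_t(S)-n_t)_+$, so that $\Delta_t(S^*)=\Delta_t$. Take $\cM_t=\{S:\Delta_t(S)>0\}$. For $S,S'\in\cM_t$,
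\[
n_t(S\cap S')\ge n_t(S)+n_t(S')-n_t=\tfrac12\big(\Delta_t(S)+\Delta_t(S')\big).
\]
So~\eqref{eq:f2} implies
\begin{equation}\label{eq:f3}
\Delta_t(S)\,\rho_t\big(\hth_t(S),\hth_t(S')\big)^2\le16\big(f_t(S,S')+f_t(S',S)\big).
\end{equation}

\begin{algorithm}[ht]
\caption{Cross-Testing}\label{alg:cross}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots,T$}
\STATE Form $\cM_t$ and $\nu_t$. Receive the reports and compute $\kappa_t$.
\STATE For $\theta\in\Theta_t$, let $\pi^\theta(S)=\pi_t(S)\exp\big(\frac1{64}\Delta_t(S)\rho_t(\hth_t(S),\theta)^2-\kappa_t(S)\big)$.
\STATE \textbf{Output} a point $\theta_t\in\{\hth_t(S'):\nu_t(S')>0\}$ minimizing $|\pi^{\theta_t}|$. Set $\pi_{t+1}=\pi^{\theta_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:tasks}]
Let $Z=\E_{S\sim\nu_t}e^{-\kappa_t(S)}$ and $\tilde\nu=\nu_te^{-\kappa_t}/Z$. By~\eqref{eq:f3} and Lemma~\ref{lem:tilt} with $\alpha=1/2$, some $S'$ in the support of $\nu_t$ satisfies
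\[
\E_{S\sim\tilde\nu}\exp\Big(\tfrac1{64}\Delta_t(S)\,\rho_t\big(\hth_t(S),\hth_t(S')\big)^2\Big)\le\frac1Z .
\]
With $\theta=\hth_t(S')$, the total weight on $\cM_t$ does not increase, and the other weights do not change. Hence $\pi_{T+1}(S)\le|\pi_{T+1}|\le1$ for all $S$.

Take logarithms and assume the event of Lemma~\ref{lem:honest}. For every $S$ disjoint from $B$ we obtain
\begin{equation}\label{eq:regret}
\sum_t\Delta_t(S)\,\rho_t(\hth_t(S),\theta_t)^2\le64\Big(\log\frac1{\pi_1(S)}+\sum_t\kappa_t(S)\Big)\le192\,\Lambda(S).
\end{equation}
Since $\Delta_t(S)\le n_t(S)$, the triangle inequality gives
\begin{equation}\label{eq:general}
\sum_t\Delta_t(S)\,\rho_t(\theta_t,\theta_t^*)^2\le384\,\Lambda(S)+2\sum_tq_t(S)\le388\,\Lambda(S).
\end{equation}
Take $S=S^*$ and the default prior.
\end{proof}

\begin{corollary}\label{cor:refine}
In Definition~\ref{def:task}, each of the following can be achieved with probability at least $1-\tau$.
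\begin{enumerate}
\item Suppose $k$ is known, and $B$ and the sets $A_t$ are fixed in advance. Then
\[
\sum_tn_t\,\rho_t(\theta_t,\theta_t^*)^2=O\Big(\sum_td_t+k+\log\frac1\tau\Big).
\]
The sum on the left is over rounds with $|A_t\cap B|\le n_t/3$ and $n_t\ge90\log(2T/\tau)$. The algorithm is randomized and makes $2^{O(k)}$ calls to the learner per round.
\item Suppose each $\cL_t$ averages a fixed function of the samples in a seminormed space, with $\rho_t$ the induced distance. Given $0<\eps\le1/4$,
\[
\sum_tn_t\,\rho_t(\theta_t,\theta_t^*)^2=O\Big(\sum_td_t+\eps k\log\frac{eN}k+\log\frac1\tau\Big).
\]
The sum on the left is over rounds with $|A_t\cap B|\le\eps n_t$.
\end{enumerate}
\end{corollary}

\begin{proof}
For item~1, assign identities independently and uniformly to $20k$ buckets. Use the uniform prior on unions of buckets. Let $S$ be the union of the buckets that miss $B$, so $\log(1/\pi_1(S))=O(k)$. Given the buckets of $B$, honest identities fall outside $S$ independently, each with probability at most $1/20$. By the Chernoff bound, a round in the sum loses more than a tenth of its honest participants with probability at most $e^{-n_t/90}\le\tau/(2T)$. Otherwise $\Delta_t(S)\ge n_t/5$. Apply~\eqref{eq:general} with $\tau/2$.

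For item~2, run Algorithm~\ref{alg:cross} with the default prior and the following replacements:
\begin{gather*}
\cM_t=\{S:|A_t\setminus S|\le\eps n_t\},\qquad
\Delta_t(S)=\frac{n_t}{2\eps}\,\one\{S\in\cM_t\},\\
f_t(S,S')=\frac{n_t}{16\eps}\,\rho_t\big(\hth_t(S),\hth_t(S\cap S')\big)^2 .
\end{gather*}
Inequality~\eqref{eq:f3} still holds, by the triangle inequality. Averages satisfy
\[
n_t(S\cap S')\big(\hth_t(S)-\hth_t(S\cap S')\big)=n_t(S\setminus S')\big(\hth_t(S\setminus S')-\hth_t(S)\big).
\]
For $S,S'\in\cM_t$ we have $n_t(S\cap S')\ge n_t/2$ and $n_t(S\setminus S')\le\eps n_t$. Thus
\[
f^0_t(S,S')\le\tfrac14\,n_t(S\setminus S')\,\rho_t\big(\hth^0_t(S\setminus S'),\hth^0_t(S)\big)^2\le\tfrac12\big(q_t(S)+q_t(S\setminus S')\big).
\]
This replaces~\eqref{eq:f1}, so Lemma~\ref{lem:honest} and~\eqref{eq:regret} remain valid. Summing over the rounds with $S^*\in\cM_t$, we get
\begin{align*}
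\sum_tn_t\,\rho_t\big(\theta_t,\hth_t^0(S^*)\big)^2&=O(\eps\Lambda),\\
\sum_tn_t\,\rho_t\big(\hth^0_t(S^*),\hth^0_t([N])\big)^2&\le8\eps\sum_t\big(q_t([N])+q_t(B)\big)=O(\eps\Lambda),\\
\sum_tn_t\,\rho_t\big(\hth^0_t([N]),\theta_t^*\big)^2&\le2\Lambda([N])=2\sum_{t=1}^Td_t+2\log\frac4\tau .
\end{align*}
The triangle inequality finishes the proof.
\end{proof}

\subsection{Rounds with an Honest Minority}

Without a majority, two candidates need not overlap. We force typical candidates to overlap by making the weights trust every participant. Each such intervention counts as a \emph{strike} against an identity. An identity with $\lambda$ strikes joins the exceptional set $D$.

\begin{algorithm}[ht]
\caption{Cross-Testing-with-Strikes}\label{alg:strikes}
\begin{algorithmic}[1]
\STATE Start with the default prior and $D=\emptyset$. Use the original $f_t$, and let $\cM_t$ contain all sets.
\FOR{$t=1,2,\dots,T$}
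\STATE Form $\nu_t$, receive the reports, and set $\tilde\pi=\pi_te^{-\kappa_t}$.
\WHILE{some $i\in A_t\setminus D$ has $\sum_{S\not\ni i}\tilde\pi(S)>|\tilde\pi|/8$}
\STATE Halve $\tilde\pi(S)$ for all $S\not\ni i$ and give $i$ a strike. If $i$ has $\lambda$ strikes, add it to $D$.
\ENDWHILE
\STATE Set $U_t=A_t\setminus D$ and $\tilde\nu=\tilde\pi/|\tilde\pi|$.
\STATE Let $r(S)$ be the least $r$ with $\Pr_{S'\sim\tilde\nu}[\rho_t(\hth_t(S),\hth_t(S'))\le r]>1/2$.
\STATE \textbf{Output} $\theta_t=\hth_t(S^\circ)$, where $S^\circ$ minimizes $r$.
\STATE Set $\pi_{t+1}(S)=\tilde\pi(S)\exp\big(\frac1{512}|S\cap U_t|\,\rho_t(\hth_t(S),\theta_t)^2\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:minority}]
Fix a round and let $\sigma_t$ be its number of strikes. After the loop, put $Z=|\tilde\pi|/|\pi_t|$. Each strike removes at least $1/16$ of the weight, so $Z\le(15/16)^{\sigma_t}$. Also $\tilde\nu\le\nu_te^{-\kappa_t}/Z$.

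Fix $S$ and draw $S'\sim\tilde\nu$. Two balls of mass greater than $1/2$ intersect, so
\[
\rho_t(\hth_t(S),\theta_t)\le r(S)+r(S^\circ)\le2r(S).
\]
By the minimality of $r(S)$, we have $\rho_t(\hth_t(S),\hth_t(S'))\ge r(S)$ with probability at least $1/2$. Each $i\in U_t$ is missing from $S'$ with probability at most $1/8$. By Markov's inequality, $n_t(S\cap S')\ge|S\cap U_t|/2$ with probability at least $3/4$. With probability at least $1/4$ both events hold, and then~\eqref{eq:f2} gives
\[
|S\cap U_t|\,\rho_t(\hth_t(S),\theta_t)^2\le64\big(f_t(S,S')+f_t(S',S)\big).
\]
It follows that
\[
\exp\Big(\tfrac1{512}|S\cap U_t|\,\rho_t(\hth_t(S),\theta_t)^2\Big)
\le4\,\E_{S'\sim\tilde\nu}\exp\Big(\tfrac18\big(f_t(S,S')+f_t(S',S)\big)\Big).
\]
Average over $S\sim\tilde\nu$ and apply Lemma~\ref{lem:tilt} with $\alpha=1/4$. This yields
\[
|\pi_{t+1}|\le4Z^{-1/2}|\tilde\pi|=4Z^{1/2}|\pi_t|\le4\,(15/16)^{\sigma_t/2}\,|\pi_t| .
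\]

In total there are at least $\lambda|D|$ strikes. The weight of $S^*$ is halved only by strikes against $B$, of which there are at most $\lambda k$. Taking logarithms in $\pi_{T+1}(S^*)\le|\pi_{T+1}|$, we obtain
\[
\frac1{512}\sum_t|S^*\cap U_t|\,\rho_t(\hth_t(S^*),\theta_t)^2+\frac{\lambda|D|}{32}
\le\log\frac1{\pi_1(S^*)}+\sum_t\kappa_t(S^*)+\lambda k\log2+T\log4 .
\]
By Lemma~\ref{lem:honest} and $d_t\ge1$, the right side is $O(\Lambda+\lambda k)$. The same lemma gives $\sum_tq_t(S^*)=O(\Lambda)$, so we may replace $\hth_t(S^*)$ by $\theta_t^*$ at the cost of a constant factor. Finally, every $i\in A_t$ outside $B$ and the final set $D$ belongs to $S^*\cap U_t$.
\end{proof}

\appendix

\section{Lower Bound for a Given Schedule}\label{app:lower}

Fix a schedule in which each identity reports in at most $r$ rounds, and put $N_0=\sum_tm_t/r$. If every scheduled identity reports exactly $r$ times, then $N_0$ is the number of scheduled identities.

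\begin{lemma}
Suppose $m_t\ge C\log(2T)$ for all $t$, where $C$ is a large constant. For every estimator, even an offline one that knows the schedule, there is an instance of Definition~\ref{def:mean} with covariances at most $I$ and a locally $\frac1{500}$-bounded adversary on which the loss is $\Omega(M+\min(k,N_0))$ with probability at least $1/3$.
\end{lemma}

\begin{proof}
It suffices to prove each term separately. With standard Gaussian noise and no corruption, the sample means are sufficient statistics. Scaling the $t$-th one by $\sqrt{m_t}$ reduces the problem to estimating $\theta\in\R^M$ from one sample of $\mathcal N(\theta,I)$. The standard lower bound for this problem is $\Omega(M)$.

For the other term, use only the first coordinate of each round, and assume $k\ge1$. Let
\[
p=\frac1{100}\min\Big(\frac k{N_0},\frac1{500}\Big),\qquad \delta=\sqrt{p/r}.
\]
If identity $i$ reports in $r_i\ge1$ rounds, put $p_i=pr_i/r$. Consider two instances, in which all means equal $+\delta$ or all equal $-\delta$. With probability $p_i$, all clean reports of $i$ equal $\pm\delta/p_i$, with the sign of the instance. Otherwise they all equal $0$. These reports have the required means, and their covariance has norm at most $r_i\delta^2/p_i=1$.

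The expected number of identities with nonzero reports is $\sum_ip_i=pN_0\le k/100$. By Markov's inequality and the Chernoff bound, with probability at least $0.98$ there are at most $k$ of them in total and at most $m_t/500$ in each round. In that case the adversary changes their reports to $0$; otherwise it does nothing.

The estimator therefore sees the same all-zero input in both instances with probability at least $0.98$. Every output has loss at least $\sum_tm_t\delta^2=pN_0=\Omega(\min(k,N_0))$ in one of the two instances. So one instance has this loss with probability at least $0.49$.
\end{proof}

\end{document}
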